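# Mexican hat breathers and the limits of delay-induced instability in neural fields of arbitrary dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delays can make the stationary patterns of a neural field oscillate, but a single population with local excitation and lateral inhibition (a Mexican hat) is commonly expected to resist them. We determine how far this holds for the Amari equation in dimension $d\ge2$, with a Heaviside firing rate and a difference-of-Gaussians kernel. Consider a Mexican hat pulse of radius $a$ that is spectrally stable without delays and whose stimulus, if any, is radially nonincreasing and subthreshold at its edge. We prove that a constant delay alone never destabilizes it. Propagation delays alone need a speed $c<C_d\sigma_e$, where $\sigma_e$ is the range of excitation, and the two delays together need $c<C_d\sqrt{a\sigma_e}$. In every dimension $d\ge2$, input-free pulses with broad inhibition attain both bounds up to constants. For these pulses we compute the asymptotic Hopf speed and construct breathers of the nonlinear equation with no constant delay. For planar fronts with one threshold crossing that are stable without delays, eigenvalues created by propagation alone satisfy $|\arg\lambda|>\pi/d$. This excludes instability for $d=2$, and the angle is optimal for every $d\ge3$.

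**Key words.** Neural field equations, propagation delays, lateral inhibition, Hopf bifurcation, breathers, fronts.

**AMS subject classifications.** 92C20, 35R09, 34K13, 34K20.

## 1. Introduction

Persistent activity in a small region of cortex is often modeled as a pulse, which nearby neurons sustain by excitation and distant neurons confine by inhibition [1]. The signals involved take time to arrive. Synapses contribute a delay that is roughly constant, and axons a delay proportional to distance. We ask which of these delays can make such a pattern oscillate, and how the answer depends on the dimension of the tissue.

Faye and Touboul [6] derived the dispersion relationships of pulses and fronts for the delayed Amari equation in arbitrary dimension. For locally inhibitory kernels they found breathing, sloshing and transverse instabilities. For Mexican hats they recorded the folklore that delays do not destabilize, referring among others to [14, 17], and confirmed it for one-dimensional pulses. They also observed that their one-dimensional fronts needed a constant delay to lose stability. In dimension two and higher they analyzed constant delays only, which leaves open whether either observation extends.

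Other routes to breathing use further ingredients: adaptation and a stimulus [7], different timings for excitation and inhibition [11], or the richer local dynamics of theta neurons [12]. The closest work to ours is that of Hutt and Rougier [9], who observed numerically that a finite speed can induce planar breathers in the presence of a stimulus. Delay-induced instabilities of homogeneous states on the line are studied in [3], and for lateral inhibition in [8]. Sufficient conditions for stability and a local bifurcation theory are available for smooth firing rates [16, 17]. Parks and Kilpatrick [13] recently treated Heaviside pulses on a ring with general delays. To our knowledge, it was not known whether delays can destabilize a stable input-free Mexican hat pulse in the model of [6].

We show that they can, in every dimension $d\ge2$, and we find the order of the speeds required. Theorem 3.1 concerns difference-of-Gaussians Mexican hats and pulses that are stable without delays, with a stimulus that is subthreshold at the edge. Such pulses withstand every constant delay when $c\ge C_d\sqrt{a\sigma_e}$, and they withstand propagation alone when $c\ge C_d\sigma_e$. Theorem 3.3 shows that only the constants in these bounds can be improved. It also provides exact breathers with one population, one propagation speed, no stimulus and no constant delay.

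For planar fronts with one threshold crossing, the critical dimension is three. If such a front is stable without delays, Theorem 4.1 shows that propagation alone creates no nonzero eigenvalue with $|\arg\lambda|\le\pi/d$. For $d\ge3$, monotone fronts with locally inhibitory kernels approach this angle at any prescribed finite speed.

Section 2 fixes the model. Section 3 treats pulses and section 4 treats fronts.

## 2. The Neural Field Model and its Delays

Following [6], we consider on $\mathbb R^d$ the equation

$$
\partial_tu(\mathbf x,t)=-u(\mathbf x,t)+\int_{\mathbb R^d}\mathcal J(|\mathbf x-\mathbf y|)\,f\Big(u\big(\mathbf y,t-\tau_D-\tfrac{|\mathbf x-\mathbf y|}{c}\big)\Big)d\mathbf y+\mathcal I(\mathbf x). \tag{2.1}
$$

Here $f=\mathbf 1_{(\theta,\infty)}$ with $\theta>0$, the constant delay is $\tau_D\ge0$, and the speed is $c\in(0,\infty]$. Time is measured in membrane time constants. Solutions are understood in the variation-of-constants sense. The kernel is

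$$
\mathcal J(r)=w_e\mathcal G(r,\sigma_e)-w_i\mathcal G(r,\sigma_i),\qquad \mathcal G(r,\sigma)=(\sigma\sqrt\pi)^{-d}e^{-r^2/\sigma^2},\qquad w_e,w_i>0 .
$$

It is a *Mexican hat* if $\sigma_e<\sigma_i$ and $\mathcal J(0)>0$. Superscripts $e$ and $i$ denote the contributions of the two Gaussians, so that $\mathcal J=\mathcal J^e-\mathcal J^i$.

As in [6], stability is spectral and is read from the dispersion relationship. A pattern is *stable* if there is no root with $\operatorname{Re}\lambda\ge0$ other than possibly $\lambda=0$, and *unstable* if some root has $\operatorname{Re}\lambda>0$. Whether $0$ is a root does not depend on the delays. "Without delays" means $\tau_D=0$ and $c=\infty$.

## 3. Pulses: Stability Bounds and Mexican Hat Breathers

### 3.1. Pulses and their dispersion relationship

Let $\mathcal I$ be radial, $C^1$, nonincreasing and zero at infinity. Let $B$ be the centered ball of radius $a$, let $\Sigma=\partial B$, and fix a unit vector $\mathbf e$. The profile

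$$
\mathcal U(r)=\int_B\mathcal J(|r\mathbf e-\mathbf y|)\,d\mathbf y+\mathcal I(r)
$$

is a *pulse* if $\mathcal U>\theta$ for $r<a$, $\mathcal U<\theta$ for $r>a$, and $g:=-\mathcal U'(a)>0$. Perturbations $e^{\lambda t}p(\mathbf x)$ with $\lambda\ne-1$ are determined by their values on $\Sigma$, where they satisfy [6, §3.2]

$$
g(\lambda+1)e^{\lambda\tau_D}p(\mathbf x)=\int_\Sigma\mathcal J(|\mathbf x-\mathbf y|)\,e^{-\lambda|\mathbf x-\mathbf y|/c}\,p(\mathbf y)\,dS(\mathbf y). \tag{3.1}
$$

For $d\ge2$ we use the diameter as unit of length in all computations, so that $a=1/2$. Two points of $\Sigma$ at angle $\phi$ are then at distance $s=\sin(\phi/2)$. For functions of the distance to a fixed point of $\Sigma$,

$$
dS=|\mathbb S^{d-2}|\,s^{d-2}(1-s^2)^{(d-3)/2}\,ds,\qquad 0<s<1 .
$$

We write $\langle\cdot\rangle$ for the average with respect to $dS$.

Let $P_m=P_m(\cos\phi)$ be the zonal harmonic of degree $m$, normalized by $P_m(1)=1$. Then $|P_m|\le1$ and $P_1=1-2s^2$. For $m\ge1$ one has $\langle P_m\rangle=0$ and $\langle P_m^2\rangle\le1/d$. By the Funk–Hecke formula (see [4] for all these facts), (3.1) splits into

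$$
g(\lambda+1)e^{\lambda\tau_D}=\mu_m(\lambda/c),\qquad \mu_m(z)=\int\mathcal J(s)e^{-zs}P_m\,dS,\qquad m\ge0 . \tag{3.2}
$$

Breathing corresponds to $m=0$ and sloshing to $m=1$. We abbreviate $\mu_m=\mu_m(0)$. The divergence theorem gives $g=\mu_1+|\mathcal I'(a)|$. Stability without delays means that $\mu_m\le g$ for all $m$.

We need two properties of a single Gaussian. By Gegenbauer's integral, $\int e^{-s^2/\sigma^2}P_m\,dS$ equals the modified Bessel function $\mathrm I_{m+d/2-1}(1/(2\sigma^2))$ times a positive factor independent of $m$. For $\nu\ge0$, the ratio $\mathrm I_{\nu+1}/\mathrm I_\nu$ is increasing on $(0,\infty)$ and smaller than $1$ [2]. Hence, for a Mexican hat,

$$
\mu_m^e\text{ and }\mu_m^i\text{ are positive and decreasing in }m,\qquad \mu_m^e/\mu_m^i\text{ is nondecreasing in }m. \tag{3.3}
$$

### 3.2. Linear stability

#### 3.2.1. The one-dimensional case

For $d=1$, relationship (3.1) reads

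$$
g(\lambda+1)e^{\lambda\tau_D}=\mathcal J(0)\pm\mathcal J(2a)e^{-2a\lambda/c},
$$

and stability without delays means $g\ge\mathcal J(0)+|\mathcal J(2a)|$. Assume this, and let $\lambda\neq0$ with $\operatorname{Re}\lambda\ge0$. If $\mathcal J(0)\ge0$, the right side has modulus at most $g$, while the left side has modulus larger than $g$. So the folklore holds on the line for all delays.

If $\tau_D=0$, the sign of $\mathcal J(0)$ is irrelevant, because $|g\lambda+g-\mathcal J(0)|>g-\mathcal J(0)\ge|\mathcal J(2a)|$. Propagation alone therefore never destabilizes a one-dimensional pulse. In particular, the instability at $\tau_D=0$ reported with Figure 3.5 of the arXiv version of [6] does not correspond to a root of (3.1).

#### 3.2.2. General dimensions

For $d\ge2$ the sum $\mathcal J(0)+|\mathcal J(2a)|$ is replaced by $\int|\mathcal J|\,dS$, which may exceed $g$. We use instead the threshold condition $\mathcal U(a)=\theta$, which limits the inhibition that a pulse can carry.

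**Theorem 3.1.** *For each $d\ge2$ there is a constant $C_d$ with the following property. Let $\mathcal J$ be a Mexican hat, and consider a pulse that is stable without delays and satisfies $\mathcal I(a)\le\theta$. The pulse is stable in each of the following cases:*

*(i) $\tau_D=0$ and $c\ge C_d\,\sigma_e$;*

*(ii) $\tau_D\ge0$ is arbitrary and $C_d\sqrt{a\sigma_e}\le c\le\infty$.*

*Proof.* The statement is invariant under a change of the unit of length, so we take $a=1/2$. The letter $C$ denotes constants depending only on $d$.

Let $s_0$ be the positive zero of $\mathcal J$, and let $s_1=\min(s_0,1)$. We have

$$
\mathcal J(s)=(s_0^2-s^2)W(s),\qquad W(s)=\mathcal J^e(s_0)\int_{\sigma_i^{-2}}^{\sigma_e^{-2}}e^{t(s_0^2-s^2)}\,dt .
$$

The function $W$ is positive and decreasing, so $\mathcal J$ decreases on $[0,s_0]$. In polar coordinates centered at a point of $\Sigma$, the threshold condition becomes

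$$
\int_0^1\mathcal J\,dV=\theta-\mathcal I(a)\ge0, \tag{3.4}
$$

where $dV=|\mathbb S^{d-2}|s^{d-1}\Theta(s)\,ds$ and $\Theta(s)=\int_s^1(1-t^2)^{(d-3)/2}dt$.

*Step 1: $|\mu_m|\le g$ for all $m$.* Write $(1-s^2)\,dS=\Lambda\,dV$. The substitution $1-t^2=(1-s^2)y$ gives

$$
\frac1{\Lambda(s)}=\frac{s\,\Theta(s)}{(1-s^2)^{(d-1)/2}}=\frac12\int_0^1y^{(d-3)/2}\Big(y+\frac{1-y}{s^2}\Big)^{-1/2}dy .
$$

Thus $\Lambda$ is positive, continuous and strictly decreasing on $(0,1]$. Since $s\Lambda(s)\to1/\Theta(0)$ as $s\to0$, we get $\Lambda(s)-\Lambda(2s)\ge1/(Cs)$ on $(0,1/2]$.

The functions $\mathcal J$ and $\Lambda-\Lambda(s_1)$ have the same sign on $(0,1)$. Using (3.4), and then the monotonicity of $\mathcal J$, we obtain

$$
\begin{aligned}
\frac{\mu_0+\mu_1}2=\int_0^1\mathcal J\Lambda\,dV&\ge\int_0^1\mathcal J\,(\Lambda-\Lambda(s_1))\,dV\\
&\ge\frac1C\int_0^{s_1/2}\mathcal Js^{d-2}ds\ \ge\ \frac{2^{1-d}}C\int_0^{s_1}\mathcal Js^{d-2}ds>0 .
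\end{aligned}\tag{3.5}
$$

If $\mu_m\le0$ for some $m\ge1$, then (3.3) gives $\mu_0\le0$ and $\mu_1\le0$, contradicting (3.5). Hence $0<\mu_m\le g$ for $m\ge1$, and $-g\le-\mu_1<\mu_0\le g$.

*Step 2: a first-moment bound.* We claim that

$$
N:=\int|\mathcal J|\,s\,dS\le Cg\min(\sigma_e,1). \tag{3.6}
$$

On $[0,1/2]$ we have $s\,dS\le C\,dV$. On $[1/2,1]$, the equivalence of norms on $\operatorname{span}(1,s^2)$ gives

$$
|\mathcal J|\le(1+s_0^2)W(\tfrac12)\le C\,W(\tfrac12)\int_0^{1/2}|s_0^2-s^2|\,dV\le C\int_0^{1/2}|\mathcal J|\,dV .
$$

So $N\le C\int|\mathcal J|\,dV$. By (3.4), $\int|\mathcal J|\,dV\le2\int_0^{s_1}\mathcal J\,dV$, and therefore $N\le C\int_0^{s_1}\mathcal Js^{d-1}ds$.

The function $\mathcal Je^{s^2/\sigma_e^2}\mathbf 1_{[0,s_1]}$ is nonincreasing on $(0,\infty)$. By Chebyshev's correlation inequality, the mean of $s$ for the weight $\mathcal Js^{d-2}\mathbf 1_{[0,s_1]}$ is at most its mean for the weight $e^{-s^2/\sigma_e^2}s^{d-2}$ on $(0,\infty)$, which is $C\sigma_e$. It is also at most $1$. Combining this with (3.5) and $\mu_0+\mu_1\le2g$ proves (3.6).

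*Step 3: conclusion.* For (i) we use a first-moment criterion of the kind found in [3, 17]. If $\tau_D=0$ and $\lambda\ne0$ is a root with $\operatorname{Re}\lambda\ge0$, then

$$
g|\lambda|\le|g\lambda+g-\mu_m|=|\mu_m(\lambda/c)-\mu_m|\le N|\lambda|/c . \tag{3.7}
$$

Hence $c\le N/g\le C\sigma_e$.

For (ii), let $k\in\mathbb R$. The difference $\mu_m(ik)-\mu_m$ has modulus at most $N|k|$, and its real part has modulus at most $Nk^2/2$. By Steps 1 and 2,

$$
|\mu_m(ik)|^2\le g^2+(gN+N^2)k^2\le g^2(1+C\sigma_ek^2).
$$

Write (3.2) as

$$
e^{\lambda\tau_D}=T_m(\lambda):=\frac{\mu_m(\lambda/c)}{g(1+\lambda)}. \tag{3.8}
$$

If $c^2>C\sigma_e$, then $|T_m(0)|\le1$ and $|T_m|<1$ on the rest of the imaginary axis. In the right half-plane $T_m$ is analytic and vanishes at infinity, so $|T_m|<1$ there by the maximum principle. Thus (3.8) has no nonzero root with $\operatorname{Re}\lambda\ge0$. ∎

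### 3.3. Pulses that attain both bounds

We now remove the stimulus and combine narrow excitation with broad inhibition. For $\eta\in(0,1)$ and small $\varepsilon>0$, set

$$
a=\tfrac12,\qquad\mathcal I=0,\qquad \mathcal J(s)=\mathcal G(s,\varepsilon)-\frac{\eta}{2|B|}e^{-\varepsilon^2s^2},\qquad\theta=\mathcal U(a). \tag{3.9}
$$

Thus $w_e=1$, $\sigma_e=\varepsilon$ and $\sigma_i=1/\varepsilon$. As $\varepsilon\to0$, the ratio of inhibition to excitation received at the edge tends to $\eta$.

The critical speed will be determined by the distribution of chord lengths on the sphere. Put

$$
X(k)=\langle\cos ks\rangle,\qquad Y(k)=\langle\sin ks\rangle,\qquad\beta_d=|\mathbb S^{d-2}|/|\mathbb S^{d-1}| .
$$

**Lemma 3.2.** *Let $d\ge2$.*

*(i) $X$ has exactly one zero $k_d$ in $[0,4]$, and $X'(k_d)<0$.*

*(ii) The number $h_d:=Y(k_d)/k_d$ satisfies $h_d>1/(2\sqrt3)$ and $dh_d>\beta_d$.*

*(iii) If $h\ge h_d$, $\operatorname{Re}z\ge0$ and $hz+\langle e^{-zs}\rangle=0$, then $h=h_d$ and $z=\pm ik_d$.*

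*(iv) For $m\ge1$, $\operatorname{Re}z\ge0$ and $z\ne0$, one has $|\langle P_m(1-e^{-zs})/z\rangle|\le1/(2\sqrt3)$.*

*Proof.* We first compare with the circle: for convex $\chi$, the average $\langle\chi(s^2)\rangle$ is at most its value for $d=2$. Indeed $s^2=(1-\cos\phi)/2$, so after symmetrization under $\phi\mapsto\pi-\phi$ the integrand is nondecreasing in $|\cos\phi|$. The weight $\sin^{d-2}\phi$ is nonincreasing in $|\cos\phi|$, and Chebyshev's inequality applies.

(i) For $0\le k\le4$ the function $\cos(k\sqrt v)$ is convex on $[0,1]$, since $\sin x/x$ decreases on $[0,4]$. So $X(k)\le\mathrm J_0(k)$ there. The Bessel function $\mathrm J_0$ vanishes at $j_0=2.404\ldots$ and is negative on $(j_0,4]$. Also $X(0)=1$ and $X'=-\langle s\sin ks\rangle<0$ on $(0,\pi]$. This proves (i), with $k_d\le j_0<\sqrt6$.

(ii) We have $\langle s^2\rangle=1/2$, and $\chi(v)=-\sqrt v$ gives $\langle s\rangle\ge2/\pi$. Since $X(k_d)=0<Y(k_d)$,

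$$
Y(k_d)=|\langle e^{ik_ds}\rangle|\ge\big\langle\cos k_d(s-\langle s\rangle)\big\rangle\ge1-3\Big(\frac12-\frac4{\pi^2}\Big)>\frac1{\sqrt2}.
$$

Hence $h_d>1/(2\sqrt3)>1/4$. By log-convexity of $\Gamma$,

$$
\beta_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\le\sqrt{\frac{d-1}{2\pi}}<\frac d4 .
$$

(iii) Zero is not a root. A root $\pm ik$ with $k>0$ requires $X(k)=0$ and $h=Y(k)/k$. If $k>4$ this gives $h<1/4$, so necessarily $k=k_d$ and $h=h_d$.

Roots with $\operatorname{Re}z\ge0$ satisfy $|z|\le1/h$. By the argument principle their number is therefore constant for $h>h_d$. It is zero for $h>1$, since $\operatorname{Re}\langle e^{-zs}\rangle>0$ when $|z|<1$. Hurwitz's theorem then excludes roots with $\operatorname{Re}z>0$ for $h=h_d$.

(iv) Since $(1-e^{-zs})/z=\int_0^se^{-zt}dt$, the quantity is at most $\int_0^1|\langle P_m\mathbf 1_{s>t}\rangle|\,dt$. For $d\ge3$, the Cauchy–Schwarz inequality gives

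$$
|\langle P_m\mathbf 1_{s>t}\rangle|=|\langle P_m(\mathbf 1_{s>t}-\tfrac12)\rangle|\le\frac1{2\sqrt d}.
$$

For $d=2$ and $t=\sin(\phi/2)$, the integrand equals $|\sin m\phi|/(m\pi)\le2t\sqrt{1-t^2}/\pi$. Its integral is at most $2/(3\pi)<1/(2\sqrt3)$. ∎

By (ii), the number $\eta_d:=\beta_d/(dh_d)$ is smaller than $1$.

**Theorem 3.3.** *Let $d\ge2$ and $\eta\in(\eta_d,1)$. For all sufficiently small $\varepsilon$, (3.9) defines a Mexican hat pulse with $\theta>0$ and with $\mu_m<g=\mu_1$ for all $m\ne1$. It has the following properties.*

*(i) For $\tau_D=0$ there is a speed*

$$
c_\varepsilon=\big(\sqrt\pi\,(\eta\,d\,h_d-\beta_d)+o(1)\big)\,\sigma_e\qquad(\varepsilon\to0)
$$

*such that the pulse is stable for all $c>c_\varepsilon$ and unstable for $c$ slightly below $c_\varepsilon$. At $c=c_\varepsilon$, the only nonzero roots with $\operatorname{Re}\lambda\ge0$ are a simple pair $\pm i\omega_\varepsilon$ in the mode $m=0$. They cross the axis transversally, and $\omega_\varepsilon/c_\varepsilon\to k_d$.*

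*(ii) For every small $\alpha>0$ there are $c$ and $\omega$, tending to $c_\varepsilon$ and $\omega_\varepsilon$ as $\alpha\to0$, such that (2.1) with $\tau_D=0$ has a radial solution of period $2\pi/\omega$. Its active set $\{u>\theta\}$ is the ball of radius $a+\alpha\cos\omega t+o(\alpha)$.*

*(iii) For each $m\ge0$ there are $\gamma_m,\varepsilon_m>0$ such that, if $\varepsilon<\varepsilon_m$ and $c\le\gamma_m\sqrt{a\sigma_e}$, the mode $m$ is unstable for all sufficiently large $\tau_D$.*

In the plane, $X=\mathrm J_0$ and $Y$ is the Struve function $\mathbf H_0$. Then $h_2\approx0.312$, $\eta_2\approx0.510$, and the limit of $c_\varepsilon/\sigma_e$ is approximately $1.105\,\eta-0.564$. Since $\theta\to(1-\eta)/2$, the construction covers limiting thresholds between $0$ and about $0.245\,w_e$.

At the speed $c=\gamma_m\sqrt{a\sigma_e}$, with $\varepsilon$ small, neither delay destabilizes the pulse alone, by (i) and Theorem 3.1. By (iii), the two together do.

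We prove the spectral statements now, and (ii) in section 3.4.

#### 3.3.1. Existence and stability without delays

The excitatory part $\mathcal U^e$ is a Gaussian smoothing of $\mathbf 1_B$. It satisfies $\mathcal U^e(a)\to1/2$ and $\mathcal U^e(1)\to0$ as $\varepsilon\to0$, and

$$
(\mathcal U^e)'(r)=-\int_\Sigma\mathcal J^e(|r\mathbf e-\mathbf y|)\,\frac{\mathbf e\cdot\mathbf y}a\,dS .
$$

Reflection in $\mathbf e^\perp$ shows that this derivative is negative for $r>0$. Rescaling $\Sigma$ near $a\mathbf e$ shows that $\varepsilon(\mathcal U^e)'(a+\varepsilon x)\to-e^{-x^2}/\sqrt\pi$ uniformly for $|x|\le1$. The inhibitory part is $\mathcal U^i=\eta/2+O(\varepsilon^2)$ in $C^1([0,1])$.

Consequently $\theta\to(1-\eta)/2>0$, and $\mathcal U'<0$ for $|r-a|\le\varepsilon$. On the rest of $[0,1]$, the difference $\mathcal U^e(r)-\mathcal U^e(a)$ is bounded away from zero uniformly in $\varepsilon$, so $\mathcal U-\theta$ has the required sign. For $r\ge1$ we have $\mathcal U\le\mathcal U^e(1)<\theta$. Thus $\mathcal U$ is a pulse. The kernel is a Mexican hat because $\mathcal J^e(0)\to\infty$.

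The substitution $s=\varepsilon s'$ gives

$$
\int\mathcal J^e\,dS\sim\frac1{\varepsilon\sqrt\pi},\qquad\int\mathcal J^es\,dS\to\beta_d,\qquad\int\mathcal J^es^n\,dS\asymp\varepsilon^{n-1}. \tag{3.10}
$$

Also $\mathcal J^i=\eta d/|\Sigma|+O(\varepsilon^2)$ on $[0,1]$, because $|\Sigma|=2d|B|$. It follows that

$$
g=\mu_1^e+O(\varepsilon^2)=\mu_0^e+O(\varepsilon),\qquad g-\mu_0=\eta d+O(\varepsilon),\qquad N=O(1). \tag{3.11}
$$

Since $P_1-P_2=2s^2(d+1-2ds^2)/(d-1)$, we have $\mu_1^e-\mu_2^e\asymp\varepsilon$. By (3.3), $\mu_m<\mu_2^e<g$ for all $m\ge2$.

#### 3.3.2. Propagation delays alone

Let $\tau_D=0$, and put $z=\lambda/c$ and $\kappa=cg$. Relationship (3.2) becomes

$$
g+\kappa z=\mu_m(z). \tag{3.12}
$$

Set $\kappa_*=\eta dh_d-\beta_d$, which is positive because $\eta>\eta_d$.

*The crossing.* For $m=0$, (3.12) reads $\kappa=K_\varepsilon(z):=(\mu_0(z)-g)/z$. By (3.10) and (3.11), uniformly near $ik_d$,

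$$
K_\varepsilon(z)\to K(z)=-\beta_d-\eta d\,\frac{\langle e^{-zs}\rangle}z,\qquad K(ik)=-\beta_d+\eta d\,\frac{Y(k)+iX(k)}k .
$$

So $K(ik_d)=\kappa_*$ and $\operatorname{Re}K'(ik_d)=\eta dX'(k_d)/k_d<0$.

On a fixed disc around $ik_d$ we therefore have $\operatorname{Re}K_\varepsilon'<0$ for small $\varepsilon$, which makes $K_\varepsilon$ injective there. By Rouché's theorem its inverse $z_\varepsilon(\kappa)$ is defined on a fixed interval around $\kappa_*$. It satisfies $\operatorname{Re}z_\varepsilon'=\operatorname{Re}(1/K_\varepsilon')<0$.

Since $\operatorname{Im}K(ik)$ changes sign at $k_d$, there is $k_\varepsilon\to k_d$ for which $\kappa_\varepsilon:=K_\varepsilon(ik_\varepsilon)$ is real, and $\kappa_\varepsilon\to\kappa_*$. The root $z_\varepsilon(\kappa)$ is simple, and it lies in the open right half-plane exactly when $\kappa<\kappa_\varepsilon$. Define $c_\varepsilon=\kappa_\varepsilon/g$ and $\omega_\varepsilon=c_\varepsilon k_\varepsilon$. They have the stated asymptotics by (3.10).

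*No earlier instability.* Suppose that, along a sequence $\varepsilon\to0$, (3.12) has solutions with $\kappa\ge\kappa_\varepsilon$, $z\ne0$ and $\operatorname{Re}z\ge0$, other than $(m,\kappa,z)=(0,\kappa_\varepsilon,\pm ik_\varepsilon)$. The mode $m$ may depend on $\varepsilon$.

By (3.7), $\kappa\le N=O(1)$. Moreover

$$
g^2+\kappa^2|z|^2\le|\mu_m(z)|^2\le\Big(\int|\mathcal J|\,dS\Big)^2\le(g+O(1))^2,
$$

so $z=O(\varepsilon^{-1/2})$. Hence $g-\mu_m=\mu_m(z)-\mu_m-\kappa z=O(\varepsilon^{-1/2})$, which gives $\int\mathcal J^e(1-P_m)\,dS=O(\varepsilon^{-1/2})$. By the Cauchy–Schwarz inequality, (3.10) and $0\le1-P_m\le2$,

$$
\int\mathcal J^e(1-P_m)\,s\,dS=O(\varepsilon^{1/4}).
$$

Since $|(1-e^{-zs})/z-s|\le|z|s^2/2$, it follows that $\int\mathcal J^eP_m\,(1-e^{-zs})/z\,dS\to\beta_d$. Dividing (3.12) by $z$ now yields

$$
\kappa+\beta_d+\frac{g-\mu_m}z-\eta d\,\Big\langle P_m\frac{1-e^{-zs}}z\Big\rangle=o(1). \tag{3.13}
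$$

If $m\ge1$, then by $g\ge\mu_m$ and Lemma 3.2(iv) the left side has real part at least $\eta d\,(h_d-1/(2\sqrt3))-o(1)$. This contradicts Lemma 3.2(ii). So eventually $m=0$, and (3.11) turns (3.13) into

$$
(\kappa+\beta_d+o(1))\,z+\eta d\,\langle e^{-zs}\rangle=o(1).
$$

Thus $z$ is bounded. Lemma 3.2(iii) forces $\kappa\to\kappa_*$ and, after conjugation if necessary, $z\to ik_d$. Then $z=z_\varepsilon(\kappa)$, whose real part is negative unless $\kappa=\kappa_\varepsilon$. This contradiction proves (i).

#### 3.3.3. Both delays together

Fix $m$. There is $k>0$ with $\langle P_m\cos ks\rangle<0$. Otherwise the function

$$
\psi(s)=P_m(1-2s^2)\,|s|^{d-2}(1-s^2)^{(d-3)/2}\,\mathbf 1_{|s|<1}
$$

would have a nonnegative Fourier transform. Being integrable and continuous at $0$, it would satisfy $|\psi|\le\psi(0)$ almost everywhere [15, Ch. I, §1]. But $\psi(0)=0$ for $d\ge3$, and $\psi$ is unbounded for $d=2$.

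For this $k$, the estimate $P_m\cos ks=1+O(s^2)$ and (3.11) give

$$
\operatorname{Re}\mu_m(ik)=g+\eta d\,|\langle P_m\cos ks\rangle|+O(\varepsilon).
$$

On the other hand, $g|1+ick|\le g+gc^2k^2/2\le g+\gamma_m^2k^2$ when $c\le\gamma_m\sqrt{a\varepsilon}$ and $\varepsilon$ is small. Choosing $\gamma_m$ and $\varepsilon_m$ small, we get $|T_m(ick)|>1$.

Put $\lambda=ick+w/\tau_D$ in (3.8), which becomes $e^w=e^{-ick\tau_D}T_m(ick+w/\tau_D)$. The principal logarithm $w_0$ of $e^{-ick\tau_D}T_m(ick)$ stays bounded and has a fixed positive real part. For large $\tau_D$, Rouché's theorem on a small disc around $w_0$ gives a root with $\operatorname{Re}w>0$. This proves (iii).

*Remark.* The assumption $\mathcal I(a)\le\theta$ cannot be dropped from Theorem 3.1. Keep $a$ and $\mathcal J^e$ as in (3.9), with $\varepsilon$ small and fixed, and take $\mathcal J^i=be^{-s^2/\sigma_i^2}$ with $b|\Sigma|=3\mu_0^e$. This is a Mexican hat, since $b=O(1/\varepsilon)$ and $d\ge2$. Let $\theta=1$, and let $\mathcal I$ be the Gaussian of width $\sigma$ for which $\mathcal U(a)=\theta$.

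As $\sigma_i\to\infty$, $\mathcal U^i$ tends to a constant in $C^1_{\rm loc}$, and $\mathcal U\le\mathcal U^e+\mathcal I$ controls large $r$. So $\mathcal U$ is a pulse. In the same limit $\mu_0\to-2\mu_0^e$ and $g\to\mu_1^e+(1-\mathcal U^e(a)+b|B|)/\sigma^2$, while $\mu_m\le\mu_1^e$ for $m\ge1$. For $\sigma$ large and then $\sigma_i$ large, the pulse is stable without delays and $T_0(0)<-1$. The Rouché argument above, at frequency zero, shows that a large constant delay destabilizes it when $c=\infty$.

### 3.4. Existence of breathers

We prove Theorem 3.3(ii), with $\varepsilon$ fixed. Bifurcation theorems for smooth firing rates do not apply. We derive an equation for the radius and solve it by the classical combination of Lyapunov–Schmidt reduction and degree (see [10]).

*An equation for the radius.* If the active set is the ball of radius $R(t)$, with $R$ continuous, variation of constants gives

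$$
u(\mathbf x,t)=\int_0^\infty e^{-\tau}\int\mathcal J(|\mathbf x-\mathbf y|)\,\mathbf 1\big\{|\mathbf y|<R(t-\tau-|\mathbf x-\mathbf y|/c)\big\}\,d\mathbf y\,d\tau. \tag{3.14}
$$

We take the total elapsed time $\xi=\tau+|\mathbf x-\mathbf y|/c$ as integration variable. With $j(s,\xi)=\mathcal J(s)e^{s/c}\mathbf 1_{s<c\xi}$, this gives

$$
u(\mathbf x,t)=\int_0^\infty e^{-\xi}Q(|\mathbf x|,R(t-\xi),\xi)\,d\xi,\qquad Q(r,\rho,\xi)=\int_{|\mathbf y|<\rho}j(|r\mathbf e-\mathbf y|,\xi)\,d\mathbf y .
$$

For $r,\rho$ near $a$ and $c$ near $c_\varepsilon$, we have

$$
\partial_\rho Q=\int_{|\mathbf y|=\rho}j\,dS,\qquad\partial_rQ=-\int_{|\mathbf y|=\rho}j\,\frac{\mathbf e\cdot\mathbf y}\rho\,dS .
$$

Indeed, these formulas hold when the cutoff in $j$ is smoothed. They pass to the limit because, for $d\ge2$, two spheres with different centers meet in a set of zero surface measure. For the same reason both derivatives are continuous in $(r,\rho,\xi,c)$. They are uniformly bounded, since $j$ is.

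Let $E=C(\mathbb R/2\pi\mathbb Z)$ and write $R(t)=a+q(\omega t)$ with $q\in E$ small. The condition $u=\theta$ on $|\mathbf x|=R(t)$ is $F(q,\omega,c)=0$, where

$$
F(q,\omega,c)(\vartheta)=\frac1\omega\int_0^\infty e^{-\xi/\omega}\,Q\big(a+q(\vartheta),\,a+q(\vartheta-\xi),\,\xi/\omega\big)\,d\xi-\theta .
$$

Uniform continuity on compact sets and the exponential weight show that $F$ is Fréchet differentiable in $q$, with $F$ and $D_qF$ jointly continuous in norm. Moreover $F(0,\omega,c)=0$. The operator $L=D_qF(0,\omega,c)$ is $-g\,\mathrm{Id}$ plus a convolution with an integrable function, and that convolution is compact. Integrating over $\xi$ first, we find

$$
Le^{in\vartheta}=\Big(\frac{\mu_0(in\omega/c)}{1+in\omega}-g\Big)e^{in\vartheta}.
$$

*Reduction.* Let $E_0\subset E$ consist of the functions whose Fourier coefficients of order $\pm1$ vanish. At $(\omega_\varepsilon,c_\varepsilon)$ the multiplier is nonzero for $n=0$, since $\mu_0<g$, and for $|n|\ge2$, by part (i). So $L$ is invertible on $E_0$ by the Fredholm alternative.

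For $v\in E_0$ set $H(\alpha,v,\omega,c)=\alpha^{-1}F(\alpha(\cos+v),\omega,c)$, extended by $L(\cos+v)$ at $\alpha=0$. Both $H$ and $D_vH$ are continuous. The implicit function theorem with continuous parameters solves the $E_0$-component of $H=0$ by a continuous map $v(\alpha,\omega,c)$, with $v(0,\omega,c)=0$.

There remains the complex equation $\Phi(\alpha,\omega,c):=\frac1\pi\int_0^{2\pi}He^{-i\vartheta}d\vartheta=0$. With $\omega=ck$,

$$
\Phi(0,ck,c)=\frac{ik}{1+ick}\,\big(K_\varepsilon(ik)-cg\big).
$$

The $c$-derivative of the last factor is real and nonzero. Its $k$-derivative has imaginary part $\operatorname{Re}K_\varepsilon'(ik)\ne0$. So $(k_\varepsilon,c_\varepsilon)$ is a nondegenerate zero of a planar map, and has Brouwer index $\pm1$. For every small $\alpha$ there is therefore a zero of $\Phi(\alpha,\cdot,\cdot)$, and these zeros can be chosen to tend to $(\omega_\varepsilon,c_\varepsilon)$. This gives $R(t)=a+\alpha\cos\omega t+o(\alpha)$.

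*Consistency.* Define $u$ by (3.14). As $\alpha\to0$, $u\to\mathcal U$ uniformly in space and time, because $\mathcal J$ is bounded. Near $r=a$ we also have $\partial_ru\to\mathcal U'$ uniformly. Now $\mathcal U'(a)<0$, and $\mathcal U-\theta$ is bounded away from zero outside any neighborhood of $r=a$. Hence, for small $\alpha$, $u(\mathbf x,t)>\theta$ exactly when $|\mathbf x|<R(t)$. So (3.14) is the integrated form of (2.1), and Theorem 3.3 is proved. ∎

## 4. Fronts: a Sharp Sector in General Dimensions

### 4.1. Linear stability analysis

The kernel is now any difference of Gaussians, and $d\ge2$. Consider a stationary planar front $\mathcal V(\mathbf e\cdot\mathbf x)$, with or without a planar stimulus, that crosses the threshold only at $0$, with $g:=-\mathcal V'(0)>0$. For $\tau_D=0$, the linearization in [6, §4.1] gives, at transverse wave vector $\ell\in\mathbb R^{d-1}$,

$$
g(\lambda+1)=\Psi(\ell,\lambda/c),\qquad\Psi(\ell,z)=\int_{\mathbb R^{d-1}}\mathcal J(|\mathbf y|)\,e^{-z|\mathbf y|}e^{i\ell\cdot\mathbf y}\,d\mathbf y. \tag{4.1}
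$$

For a front, stability without delays will mean that all transverse modes decay:

$$
\Psi(\ell,0)<g\quad\text{for all }\ell\ne0. \tag{4.2}
$$

**Theorem 4.1.** *Let $\tau_D=0$ and $0<c<\infty$.*

*(i) Under (4.2), every nonzero root of (4.1) satisfies $|\arg\lambda|>\pi/d$. In particular, the front is stable if $d=2$.*

*(ii) If $d\ge3$, there is a family of input-free, strictly monotone fronts satisfying (4.2), with roots at $\ell=0$ such that $|\lambda|\to\infty$ and $\arg\lambda\to\pi/d$.*

*Proof of (i).* We expand the delay factor in plane waves, as one does to test whether a damped cosine is a covariance function [18]. The Poisson kernel formula in $\mathbb R^{d-1}$ [15, Ch. I, §1] states that, for a constant $b_d>0$,

$$
e^{-z|\mathbf y|}=b_d\int_{\mathbb R^{d-1}}\frac{z\,e^{i\xi\cdot\mathbf y}}{(z^2+|\xi|^2)^{d/2}}\,d\xi .
$$

It extends analytically from $z>0$ to $\operatorname{Re}z>0$, with the principal branch. Insert it in (4.1) with $z=\lambda/c$, use its value at $\mathbf y=0$ for the constant term $g$, and divide by $z$. This gives

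$$
cg+b_d\int_{\mathbb R^{d-1}}\frac{g-\Psi(\ell+\xi,0)}{(z^2+|\xi|^2)^{d/2}}\,d\xi=0 .
$$

The numerator is real, bounded, and positive almost everywhere. So there is no solution with $z>0$.

If $\operatorname{Re}z>0$ and $0<\arg z\le\pi/d$, then $\arg(z^2+|\xi|^2)\in(0,2\pi/d)$ for $\xi\ne0$. The integrand then has negative imaginary part, and again there is no solution. Negative arguments follow by conjugation.

The only remaining case is $d=2$ and $z=ik$ with $k\ne0$. There

$$
\operatorname{Re}\Psi(\ell,ik)=\tfrac12\big(\Psi(\ell+k,0)+\Psi(\ell-k,0)\big)<g,
$$

which contradicts the real part of (4.1). ∎

### 4.2. Optimality of the sector

*Proof of (ii).* Fix $\sigma_e>\sigma_i$. For $\delta>0$ take $w_e=(1+\delta)\sigma_e\sqrt\pi$, $w_i=\sigma_i\sqrt\pi$ and $\theta=(w_e-w_i)/2$. The one-dimensional marginal of the kernel is

$$
\mathcal J_1(x)=(1+\delta)e^{-x^2/\sigma_e^2}-e^{-x^2/\sigma_i^2}>0 .
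$$

So $\mathcal V(x)=\int_x^\infty\mathcal J_1$ is a strictly decreasing front, with $\mathcal V(0)=\theta$ and $g=\delta$. Condition (4.2) holds because

$$
\Psi(\ell,0)=(1+\delta)e^{-\sigma_e^2|\ell|^2/4}-e^{-\sigma_i^2|\ell|^2/4}\le\delta e^{-\sigma_e^2|\ell|^2/4}.
$$

Put $\ell=0$ and $\lambda=c\,\delta^{-1/d}\zeta$. After rescaling $\mathbf y$, (4.1) becomes

$$
\delta^{1/d}+c\zeta=\int_{\mathbb R^{d-1}}\mathcal J(\delta^{1/d}|\mathbf y|)\,e^{-\zeta|\mathbf y|}\,d\mathbf y .
$$

As $\delta\to0$, we have $\mathcal J(0)\to\pi^{(1-d)/2}(\sigma_e^{1-d}-\sigma_i^{1-d})<0$. By dominated convergence the right side tends to $-A\zeta^{1-d}$ for some $A>0$, locally uniformly in $\operatorname{Re}\zeta>0$.

The limiting equation $c\zeta^d=-A$ has the root $(A/c)^{1/d}e^{i\pi/d}$, which lies in that half-plane when $d\ge3$. Hurwitz's theorem provides roots converging to it. ∎

The profile $\mathcal V$ is the same in all dimensions, and the unstable mode is constant along the front. The dimension acts only through the distribution of axonal lengths within the interface.

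## 5. Discussion

For pulses that are stable without delays and have a subthreshold stimulus, the Mexican hat folklore is correct on the line, and it is correct for constant delays in every dimension. It fails for propagation delays as soon as $d=2$. The mechanism can be read from the limiting equation $(cg+\beta_d)z+\eta d\langle e^{-zs}\rangle=0$. Excitation reaches the edge from its immediate neighborhood and contributes only a friction term. Inhibition has to cross the pulse and acts as a delayed negative feedback on its radius. A single speed thus produces the difference in timing that is built into the two pathways of [11]. The threshold condition caps this feedback at $\eta<1$, and Lemma 3.2 shows that the cap is high enough in every dimension $d\ge2$.

For fronts with one crossing, the need for a constant delay persists in the plane and ends in dimension three. Theorem 4.1 also limits the instabilities that propagation alone can create. For $d\ge3$ their frequency exceeds $\tan(\pi/d)$ times their growth rate, and no larger factor is valid.

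We have not determined the best constants in Theorem 3.1. Letting $\eta\to1$ in Theorem 3.3 shows that the constant in case (i) is at least $\sqrt\pi(dh_d-\beta_d)$, which is about $0.541$ in the plane. It is natural to ask whether this value is optimal. Our stability statements are spectral, and the direction of the bifurcation and the stability of the breathers are not addressed here.

## References

[1] S. Amari, *Dynamics of pattern formation in lateral-inhibition type neural fields*, Biol. Cybern. 27 (1977), 77–87.

[2] D. E. Amos, *Computation of modified Bessel functions and their ratios*, Math. Comp. 28 (1974), 239–251.

[3] F. M. Atay and A. Hutt, *Stability and bifurcations in neural fields with finite propagation speed and general connectivity*, SIAM J. Appl. Math. 65 (2005), 644–666.

[4] K. Atkinson and W. Han, *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*, Springer, 2012.

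[5] S. Coombes and M. R. Owen, *Evans functions for integral neural field equations with Heaviside firing rate function*, SIAM J. Appl. Dyn. Syst. 3 (2004), 574–600. (Background for the notion of spectral stability in section 2.)

[6] G. Faye and J. Touboul, *Pulsatile localized dynamics in delayed neural-field equations in arbitrary dimension*, arXiv:1402.0530 (2014).

[7] S. E. Folias and P. C. Bressloff, *Breathing pulses in an excitatory neural network*, SIAM J. Appl. Dyn. Syst. 3 (2004), 378–407.

[8] A. Hutt, *Local excitation-lateral inhibition interaction yields wave instabilities in spatial systems involving finite propagation delay*, arXiv:nlin/0610037 (2006).

[9] A. Hutt and N. Rougier, *Activity spread and breathers induced by finite transmission speeds in two-dimensional neural fields*, Phys. Rev. E 82 (2010), 055701.

[10] J. Ize, *Bifurcation theory for Fredholm operators*, Mem. Amer. Math. Soc. 174 (1976).

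[11] C. R. Laing and S. Coombes, *The importance of different timings of excitatory and inhibitory pathways in neural field models*, Network 17 (2006), 151–172.

[12] O. E. Omel'chenko and C. R. Laing, *Dynamic solutions of next generation neural field models with delays*, arXiv:2604.22113 (2026).

[13] N. Parks and Z. P. Kilpatrick, *Heterogeneous delays bias bump stability while preserving a continuous attractor*, arXiv:2612.27747 (2026).

[14] A. Roxin and E. Montbrió, *How effective delays shape oscillatory dynamics in neuronal networks*, Physica D 240 (2011), 323–345.

[15] E. M. Stein and G. Weiss, *Introduction to Fourier Analysis on Euclidean Spaces*, Princeton University Press, 1971.

[16] S. A. van Gils, S. G. Janssens, Yu. A. Kuznetsov and S. Visser, *On local bifurcations in neural field models with transmission delays*, J. Math. Biol. 66 (2013), 837–887.

[17] R. Veltz and O. Faugeras, *Stability of the stationary solutions of neural field equations with propagation delays*, J. Math. Neurosci. 1 (2011), article 1.

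[18] A. M. Yaglom, *Correlation Theory of Stationary and Related Random Functions I*, Springer, 1987.
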